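# On the batch size dependence of escape times for stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a small step size $\eta$ and batch size $m$, Stochastic Gradient Descent (SGD) needs about $\exp(V_m/\eta)$ iterations to leave a local minimizer. When each batch is drawn without replacement from $M$ data points, the diffusion approximation predicts $V_m\propto m/(M-m)$. We determine exactly how much of this prediction holds for the algorithm itself. For every data set, $V_m/\log\frac{M}{M-m}$ is nondecreasing in $m$. Conversely, on every smooth landscape in dimension at least two, every sequence with this property is approximated arbitrarily well by some data set. In particular, the minimizers of a given loss can be ranked by stability in a separately prescribed order at each batch size. The lower bound comes from the optimal contraction of relative entropy under subsampling. It also has a nonasymptotic form whose error terms involve neither the dimension nor $M$.

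## 1 Introduction

The batch size of SGD is commonly treated as an inverse temperature. Hu, Li, Li and Liu [14] made this precise for the diffusion approximation. They computed the covariance of a batch of $m$ out of $M$ data points, and showed that the diffusion leaves a local minimizer in a time exponential in $1/\eta$. By their two results, the exponent is proportional to $m/(M-m)$. They used this to discuss how the batch size should be chosen, while noting that their approximation theorem covers only bounded time intervals.

Later escape formulas based on Gaussian noise also let the batch size enter as a scalar temperature [10, 15, 16]. For the discrete algorithm, large deviation theory gives a different exponent, which depends on the whole law of the noise. This goes back to work such as [11, 12], and Azizian, Iutzeler, Malick and Mertikopoulos [2, 3] developed it for nonconvex SGD. These results describe one noise law at a time. To our knowledge, it has not been determined how the exponents of one data set at different batch sizes are related.

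In this paper we answer that question. Put

$$\tau_m=\log\frac{M}{M-m}.$$

Theorem 2 shows that the escape exponents of SGD always satisfy

$$\frac{V_1}{\tau_1}\le\frac{V_2}{\tau_2}\le\dots\le\frac{V_{M-1}}{\tau_{M-1}}. \tag{1.1}$$

Theorem 4 shows that, up to taking the closure, there is no other constraint. This holds for each prescribed smooth loss in dimension $d\ge2$. When $M>2d$, the examples also have the nondegenerate noise assumed in [14].

The proof of (1.1) rests on Theorem 1: subsampling a batch from size $m'$ to size $m$ contracts relative entropy by the factor $\tau_m/\tau_{m'}$, and this factor is attained. The factor $m/m'$ is known in much greater generality [9]. The closest bound we know follows from the entropic Kruskal–Katona inequality of Chao and Yu [6]. It has $\sum_{j=M-m+1}^M1/j$ in place of $\tau_m$, which gives a nearby but nonoptimal constant. Related operators on subsets are treated in [4, 5]. Our reduction to batches of size two is the local–to–global argument of [7, 9].

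Our results concern the worst case over data sets. The derivatives of the individual losses in Theorem 4 are not bounded uniformly in the accuracy, and we do not claim that typical data behave like these examples.

Section 2 defines the escape exponent. Section 3 proves the lower bounds, and Section 4 constructs the matching examples. Section 5 discusses the consequences for the choice of batch size. Appendix A proves the large deviation estimate that we use.

## 2 Background

A *data set* is a list $f_1,\dots,f_M\in C^2(\mathbb R^d)$, $M\ge2$, with $|\nabla f_i|\le G$ and $\|\nabla^2f_i\|\le L$ for some finite $G,L$. Its loss is $F=\frac1M\sum_if_i$. For $1\le m\le M-1$, let $u_m$ be the uniform law on the $m$–element subsets $B$ of $\{1,\dots,M\}$, and write $f_B=\frac1m\sum_{i\in B}f_i$. SGD with batch size $m$ is

$$x^{(k)}=x^{(k-1)}-\eta\nabla f_{B_k}(x^{(k-1)}), \tag{2.1}$$

where $B_1,B_2,\dots$ are independent with law $u_m$. Its diffusion approximation [14, (3.16)] is

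$$dX=-\nabla F(X)\,ds+\sqrt{\eta\Big(\frac1m-\frac1M\Big)\Sigma_0(X)}\;dW, \tag{2.2}$$

where $\Sigma_0=\frac1{M-1}\sum_i(\nabla f_i-\nabla F)(\nabla f_i-\nabla F)^\top$.

**Definition 1** (Well). *Suppose that $\nabla F(0)=0$ and $\nabla^2F(0)$ is positive definite. A well is a bounded open set $D\ni0$ whose closure lies in the basin of attraction of $0$ under $\dot x=-\nabla F(x)$.*

We start (2.1) at $0$ and let $\mathcal N_m^\eta(D)$ be the first $k$ with $x^{(k)}\notin D$. For $\delta>0$, set

$$D^\delta=\{x:\operatorname{dist}(x,D)<\delta\},\qquad D^{-\delta}=\{x:\operatorname{dist}(x,D^c)>\delta\}.$$

For a law $\mu$ on batches of size $m$, define its mean drift and its relative entropy by

$$b(x,\mu)=-\sum_B\mu(B)\nabla f_B(x),\qquad \mathcal H(\mu)=\sum_B\mu(B)\log\frac{\mu(B)}{u_m(B)}.$$

We shall use the Gibbs inequality

$$\mathbb E_\mu\varphi\le\mathcal H(\mu)+\log\mathbb E_{u_m}e^{\varphi}. \tag{2.3}$$

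**Definition 2** (Escape exponent). *A control is a piecewise constant family $(\mu_t)_{0\le t\le T}$ of laws on batches of size $m$, with $T$ arbitrary. Its cost is $\int_0^T\mathcal H(\mu_t)\,dt$, and its trajectories are the solutions of $\dot\gamma=b(\gamma,\mu_t)$. The escape exponent $V_m(D)\in[0,\infty]$ is the infimum of the costs of controls whose trajectory from $0$ leaves $D$.*

The name is justified by the following estimate of Freidlin–Wentzell type.

**Proposition 1.** *For every well $D$,*

$$\sup_{\delta>0}V_m(D^{-\delta})\le\liminf_{\eta\to0}\eta\log\mathbb E\mathcal N_m^\eta(D)\le\limsup_{\eta\to0}\eta\log\mathbb E\mathcal N_m^\eta(D)\le\inf_{\delta>0}V_m(D^\delta).$$

For wells that are balls centered at $0$, the exponent is monotone in the radius. Hence $\eta\log\mathbb E\mathcal N_m^\eta(D)\to V_m(D)$ for all but countably many radii.

We also need a stability estimate that is uniform in the duration of the control.

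**Lemma 1.** *Let $K$ be a compact subset of the basin of $0$, and let $A<\infty$. There are $C,\varepsilon_0>0$, independent of $T$, with the following properties. Let $\gamma:[0,T]\to K$ be a trajectory of a control of cost at most $A$.*

(i) *We have $\int_0^T|\gamma|^2dt\le C$.*

(ii) *If $\varepsilon\le\varepsilon_0$, $|y(0)-\gamma(0)|\le\varepsilon$ and $|\dot y-b(y,\mu_t)|\le\varepsilon$, then $|y-\gamma|\le C\varepsilon$ on $[0,T]$.*

Both statements use standard ideas. We prove them in Appendix A because our noise is bounded and may be degenerate.

## 3 Lower bounds via subsampling

In this section we compare two batch sizes by letting the smaller batch be a random subset of the larger one. This preserves the mean drift and reduces the cost.

### 3.1 The entropy of a subsampled batch

Given a law $\mu$ on batches of size $m'$, let $\mu^{\downarrow m}$ be the law of a uniformly chosen $m$–element subset of a batch drawn from $\mu$.

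**Theorem 1.** *For $1\le m<m'\le M-1$,*

$$\mathcal H(\mu^{\downarrow m})\le\frac{\tau_m}{\tau_{m'}}\,\mathcal H(\mu). \tag{3.1}$$

*Equality holds exactly when $\mu=u_{m'}$, or when $\mu$ is uniform on the batches that avoid one given data point.*

We begin with a comparison of a symmetric mean and a power mean. We recall comparisons with this exponent from work of J. Wen and coauthors on Maclaurin's inequality, although we cannot give an exact reference. We claim no novelty for the lemma.

**Lemma 2.** *Let $n\ge3$ and $p=2\log(1-1/n)/\log(1-2/n)$. For nonzero $x\in[0,\infty)^n$,*

$$\frac1{n(n-1)}\sum_{i\ne j}x_ix_j\le\Big(\frac1n\sum_ix_i^p\Big)^{2/p}. \tag{3.2}$$

*Equality holds only if $x$ has $n$ or $n-1$ nonzero entries, all equal.*

*Proof.* Since $(1-1/n)^2>1-2/n$, we have $0<p<1$. Put $s=1/p$ and $w_i=x_i^p$. By homogeneity it suffices to maximize

$$P(w)=\Big(\sum_iw_i^s\Big)^2-\sum_iw_i^{2s}$$

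on the simplex $\sum_iw_i=1$. Fix a maximizer, and let $S=\sum_iw_i^s$ and $h(w)=Sw^{s-1}-w^{2s-1}$. In the positive coordinates,

$$\partial_iP=2s\,h(w_i),\qquad \partial_i\partial_jP=2s\big[h'(w_i)\delta_{ij}+s\,w_i^{s-1}w_j^{s-1}\big].$$

So $h$ has the same value at all positive coordinates. As $h'$ is first positive and then negative, these coordinates take at most two values.

Suppose that they take two. Then $h'>0$ at the smaller value. This value occurs only once: if it occurred at $i$ and $j$, the second derivative of $P$ along $e_i-e_j$ would be $4s\,h'(w_i)>0$. Thus, up to order, $x$ is proportional to $(\alpha,1,\dots,1,0,\dots,0)$ with $0<\alpha<1$ and $k\ge1$ ones. The number $\alpha$ maximizes

$$R(t)=\log\big(2kt+k(k-1)\big)-\frac2p\log(t^p+k),\qquad t>0.$$

The derivative $R'$ has the sign of $N(t)=k-t^p-(k-1)t^{p-1}$, and

$$N'(t)=t^{p-2}\big[(k-1)(1-p)-pt\big].$$

The bracket is strictly decreasing and $N(\alpha)=N(1)=0$, so $N>0$ on $(\alpha,1)$. This gives $R(1)>R(\alpha)$, a contradiction.

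The maximizer therefore has $k\ge2$ equal nonzero coordinates, and

$$\log P=\log(1-1/k)+(2-2/p)\log k.$$

This is strictly concave in $\log k$. By the choice of $p$, it has equal values at $k=n-1$ and $k=n$. It is therefore smaller for $k<n-1$, and the value at $k=n$ gives (3.2). □

*Proof of Theorem 1.* First consider an exchangeable pair $(I,J)$ of distinct elements of an $n$–element set, $n\ge3$, with marginal law $\pi$. With $H$ denoting Shannon entropy, put

$$\Delta=\log n-H(I),\qquad \Delta'=\log(n-1)-H(J\mid I).$$

The relative entropy of the pair is $\Delta+\Delta'$. Apply the Gibbs inequality to $\varphi(i,j)=\log(x_ix_j)$, where $x_i=(n\pi_i)^{1/p}$. By Lemma 2 the logarithmic term is at most zero, so $\frac2p\Delta\le\Delta+\Delta'$. Equivalently,

$$\frac{\Delta}{\log\frac n{n-1}}\le\frac{\Delta'}{\log\frac{n-1}{n-2}}. \tag{3.3}$$

Equality forces $\pi$ to be uniform on $n$ or $n-1$ points.

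Now draw a batch from $\mu$ and list it in uniformly random order as $I_1,\dots,I_{m'}$. Let $E_j=\mathcal H(\mu^{\downarrow j})$, with $E_0=\tau_0=0$. By the chain rule,

$$E_j-E_{j-1}=\log(M-j+1)-H(I_j\mid I_1,\dots,I_{j-1}).$$

For $j<m'$, condition on $I_1,\dots,I_{j-1}$. Then $(I_j,I_{j+1})$ is an exchangeable pair of distinct elements among $n=M-j+1\ge3$ points. Averaging (3.3) gives

$$\frac{E_j-E_{j-1}}{\tau_j-\tau_{j-1}}\le\frac{E_{j+1}-E_j}{\tau_{j+1}-\tau_j}.$$

The points $(\tau_j,E_j)$ thus lie on a convex graph through the origin. Hence $E_j/\tau_j$ is nondecreasing, which is (3.1).

If equality holds, this graph is a straight line, so $I_1$ is uniform on $M$ or $M-1$ points. In the first case $E_1=0$, whence $E_{m'}=0$ and $\mu=u_{m'}$. In the second case $\mu$ avoids one point and $E_{m'}=\tau_{m'}$. The batches avoiding that point have $u_{m'}$–measure $e^{-\tau_{m'}}$, so $\mu$ is uniform on them. Conversely, these two kinds of law give $E_j=0$ and $E_j=\tau_j$ for all $j$, respectively. □

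### 3.2 Escape from local minimizers

**Theorem 2.** *For every data set, every well $D$ and all $1\le m<m'\le M-1$,*

$$V_{m'}(D)\ge\frac{\tau_{m'}}{\tau_m}V_m(D). \tag{3.4}$$

*Consequently, if $D'$ is a well containing $\overline D$, then*

$$\liminf_{\eta\to0}\eta\log\mathbb E\mathcal N_{m'}^\eta(D')\ge\frac{\tau_{m'}}{\tau_m}\limsup_{\eta\to0}\eta\log\mathbb E\mathcal N_m^\eta(D).$$

*Proof.* In the notation of the preceding proof, both $b(x,\mu)$ and $b(x,\mu^{\downarrow m})$ equal $-\mathbb E\nabla f_{I_1}(x)$. So a control $(\mu_t)$ of batch size $m'$ has the same trajectories as $(\mu_t^{\downarrow m})$. Theorem 1 compares their costs and gives (3.4).

For the second claim, choose $\delta$ with $D^\delta\subset(D')^{-\delta}$. Apply (3.4) to $D^\delta$ and use Proposition 1. □

### 3.3 A dimension–free comparison at fixed step size

It is pointed out in [14] that $d\eta$ is large in applications, so limits taken at fixed dimension may be misleading. Our comparison does not require such a limit. Let $\mathbb P_m$ be the law of $(x^{(0)},\dots,x^{(n)})$ at batch size $m$, from a fixed starting point. For a set $\mathcal A$ of paths, let $\mathcal A_\delta$ consist of the paths that stay within distance $\delta$ of some path in $\mathcal A$ at every step.

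**Theorem 3.** *Let $m<m'$, $n\eta\le T$ and $\varepsilon:=\eta TG^2e^{2LT}/\delta^2<1$. For every set $\mathcal A$ of paths,*

$$\mathbb P_m(\mathcal A_\delta)^{1-\varepsilon}\ge\tfrac12\,\mathbb P_{m'}(\mathcal A)^{\tau_m/\tau_{m'}}. \tag{3.5}$$

*Proof.* Assume $\mathbb P_{m'}(\mathcal A)>0$. Draw large batches $B'_1,\dots,B'_n$ conditioned on their path $x'$ lying in $\mathcal A$. Given these, choose uniform $m$–element subsets $B_k\subset B'_k$ independently. Let $Q$ be the law of $(B_1,\dots,B_n)$, and let $x$ be the path that they generate.

We use the usual tensorization argument for entropy contraction (compare [1]). The law of $B_k$ given $B_{<k}$ is obtained by subsampling the law of $B'_k$ given $B_{<k}$. The latter is a mixture of the laws of $B'_k$ given $B'_{<k}$. The chain rule, Theorem 1 and the convexity of $\mathcal H$ give

$$\mathrm{KL}(Q\,\|\,u_m^{\otimes n})\le\frac{\tau_m}{\tau_{m'}}\sum_{k=1}^n\mathbb E\,\mathcal H\big(\mathrm{law}(B'_k\mid B'_{<k})\big)=\frac{\tau_m}{\tau_{m'}}\log\frac1{\mathbb P_{m'}(\mathcal A)}. \tag{3.6}$$

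Given the large batches, the sum

$$S_k=\eta\sum_{j\le k}(\nabla f_{B_j}-\nabla f_{B'_j})(x'^{(j-1)})$$

has independent centered increments, and $\mathbb E|S_n|^2\le\eta TG^2$. Gronwall's inequality gives $\max_k|x^{(k)}-x'^{(k)}|\le e^{LT}\max_k|S_k|$. By Doob's inequality, $Q(x\in\mathcal A_\delta)\ge1-\varepsilon$. Applying the data processing inequality to this event yields

$$\mathrm{KL}(Q\,\|\,u_m^{\otimes n})\ge(1-\varepsilon)\log\frac1{\mathbb P_m(\mathcal A_\delta)}-\log2.$$

Together with (3.6), this proves (3.5). □

## 4 Matching examples on an arbitrary landscape

We now show that (1.1) cannot be improved, even when the loss and the well are prescribed.

**Theorem 4.** *Let $d\ge2$ and $M\ge2$. Let $F\in C^\infty(\mathbb R^d)$ have bounded first and second derivatives, and let $D$ be a well. Fix*

$$0<c_1\le c_2\le\dots\le c_{M-1}<\infty,\qquad \sigma>0.$$

*There is a smooth data set with loss $F$, with each $f_i-F$ compactly supported in the basin of $0$, such that for every $m$*

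$$|V_m(D)-c_m\tau_m|\le\sigma,\qquad \limsup_{\eta\to0}\big|\eta\log\mathbb E\mathcal N_m^\eta(D)-c_m\tau_m\big|\le\sigma.$$

*If $M>2d$, then $\Sigma_0$ can also be made positive definite on $\overline D$.*

**Remark 1.** *We build $M-1$ disjoint channels out of the well. Channel $k$ has a gate that only batches of size at most $k$ can pass. It also has a toll, where progress requires avoiding data point $M$ for a time $c_k$. Batch size $m$ then pays about $\min_{k\ge m}c_k\tau_m=c_m\tau_m$.*

*Proof of Theorem 4.* Assume $F(0)=0$ and fix a small $\varepsilon\in(0,1/2)$. Throughout, $k$ ranges over $1,\dots,M-1$.

**Step 1: the channels.** Choose $\delta_0>0$ so that $D^{2\delta_0}$ is a well. Choose $\ell>0$ so small that the component $\Omega$ of $\{F<6\ell\}$ containing $0$ has its closure inside $D$, and inside a Morse chart in which $F=|y|^2$.

Since $d\ge2$, we can pick distinct points $z_k$ on the level set $\Omega\cap\{F=4\ell\}$. Put $\kappa_k=|\nabla F(z_k)|^2$. On this level set choose smooth functions $0\le\chi_k\le1$ with disjoint supports and with $\chi_k=1$ near $z_k$. Extend them to $\Omega\setminus\{0\}$ as constants along gradient flow lines. Then

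$$\nabla\chi_k\cdot\nabla F=0. \tag{4.1}$$

Take the supports and $\ell'\in(0,\ell)$ so small that

$$(1-\varepsilon)\kappa_k\le|\nabla F|^2\le(1+\varepsilon)\kappa_k\quad\text{on }\operatorname{supp}\chi_k\cap\{4\ell\le F\le4\ell+\ell'\}. \tag{4.2}$$

The ascending flow line through $z_k$ leaves $D^{\delta_0}$, because $0$ is the only stationary point in the closure of this set. Stop the line at its first exit. In the Morse chart it has the form $y=r\omega(r)$ with $|\omega|=1$. Modify $\omega$ inside $\{F<\ell\}$ so that it is constant for small $r$. We obtain a smooth embedded arc $\Gamma_k$ from $0$ to $\partial D^{\delta_0}$, along which $F$ strictly increases. Let $\mathbf t_k$ be a smooth nonvanishing tangent field on $\Gamma_k$ that equals $\nabla F$ where $F\ge\ell$.

**Step 2: the gates and tolls.** Choose $a\in(0,1/M]$ so small that $a\kappa_kc_k<\ell'$ for all $k$, and

$$e^{-\varepsilon\tau_m}+e^{-(1-\varepsilon)\tau_m/a}\le1\quad\text{for all }m. \tag{4.3}$$

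The toll of channel $k$ is the interval of levels $J_k=[4\ell,\,4\ell+a\kappa_kc_k]$.

Choose a smooth $a_k:\mathbb R\to[a,\infty)$ that equals $a$ on $\{3\ell\}\cup J_k$. By making $a_k$ large outside a small neighborhood of this set, we arrange the following: a point crossing $\Gamma_k$ with velocity $a_k(F)\mathbf t_k$ spends time at most $\varepsilon$ outside $\{F\in J_k\}$.

Let $\nu^k(z)$, $z\in\mathbb R$, be a smooth family of probability vectors supported on $\{k+1,\dots,M\}$. We require that it be uniform on this set at $z=3\ell$, and concentrated at $M$ for $z\ge4\ell$. Define

$$g_i^k(z)=a_k(z)-M\big(1+a_k(z)\big)\nu_i^k(z),\qquad g_B^k=\frac1{|B|}\sum_{i\in B}g_i^k.$$

Then $\sum_i(g_i^k+1)=0$, and $g_i^k=a_k$ for $i\le k$.

A batch of size $m>k$ meets $\{k+1,\dots,M\}$. Therefore

$$g_B^k(3\ell)\le a-\frac1m<0\qquad\text{if }|B|=m>k. \tag{4.4}$$

On $J_k$ we have $g_B^k=a$ if $M\notin B$, and $g_B^k\le-1$ if $M\in B$. Put $p_m=(1-\varepsilon)\tau_m/a$. Since $u_m(M\notin B)=e^{-\tau_m}$, (4.3) gives

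$$\mathbb E_{u_m}\exp\big(p_m\,g_B^k(z)\big)\le1\qquad\text{for }z\in J_k. \tag{4.5}$$

**Step 3: the data set.** Choose a smooth function $\Phi_k$ with $\nabla\Phi_k=-a_k(F)\mathbf t_k$ on $\Gamma_k$, and with $\Phi_k-F$ compactly supported in $D^{2\delta_0}$. To do so, integrate along a slightly prolonged arc, extend as a constant on the normal discs of a tubular neighborhood, and join the result to $F$ with a cutoff.

Choose primitives $U_i^k$ of $g_i^k+1$ with $\sum_iU_i^k=0$. The function

$$F-\frac1k\sum_{i\le k}U_i^k(F) \tag{4.6}$$

has gradient $-a_k(F)\nabla F$. On $\Gamma_k\cap\{F\ge\ell\}$ it therefore differs from $\Phi_k$ by a constant. We remove this constant by shifting $U_1^k$ and $U_M^k$ in opposite directions.

Let $\psi\in C_c^\infty(\Omega\cap\{F>\ell\})$ equal $1$ near the shell $Z=\Omega\cap\{2\ell\le F\le5\ell\}$. Put $w_k=k(F-\Phi_k)$ and $w_0=w_M=0$. Define

$$f_i=F-\psi\sum_k\chi_kU_i^k(F)-(1-\psi)(w_i-w_{i-1}),\qquad 1\le i\le M. \tag{4.7}$$

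These functions are smooth, their average is $F$, and each $f_i-F$ is compactly supported in $D^{2\delta_0}$.

**Step 4: the upper bound.** Let $B^*=\{1,\dots,m\}$. Near $\Gamma_m$, the function $f_{B^*}$ is the combination of (4.6), taken with $k=m$, and $\Phi_m$, with weights $\psi$ and $1-\psi$. These two functions have equal values and gradients on $\Gamma_m\cap\operatorname{supp}\psi$. Hence

$$-\nabla f_{B^*}=a_m(F)\mathbf t_m\quad\text{on }\Gamma_m.$$

On $\Gamma_m\cap\{F\in J_m\}$ we also have $-\nabla f_i=a\nabla F$ for every $i<M$.

Use the point mass at $B^*$ as the control outside the toll. Inside the toll, use the uniform law on batches avoiding $M$. The trajectory follows $\Gamma_m$ to its end. The two cost rates are $\log\binom Mm$ and $\tau_m$, and by (4.2) the toll takes time at most $c_m/(1-\varepsilon)$. Thus

$$V_m(D^{\delta_0})\le\frac{c_m\tau_m}{1-\varepsilon}+\varepsilon\log\binom Mm. \tag{4.8}$$

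**Step 5: the lower bound.** Consider a control of batch size $m$ whose trajectory $\gamma$ from $0$ reaches level $5\ell$. Restrict it to the interval that ends at its first visit to level $5\ell$ and begins at its last previous visit to level $2\ell$. During this interval $\gamma$ lies in $Z$.

In $Z$, all $f_i$ equal $F$ away from the supports of the $\chi_k$. From any such point, every trajectory follows the gradient flow down to level $2\ell$. So our piece of trajectory stays in the union of the supports. By connectedness, it stays in $\operatorname{supp}\chi_k$ for a single $k$. From (4.1) and (4.7),

$$\frac d{dt}F(\gamma)=|\nabla F|^2\;\mathbb E_{\mu_t}\big[\chi_k\,g_B^k(F)-(1-\chi_k)\big]. \tag{4.9}$$

At the first visit to level $3\ell$ in this interval, the left derivative of $F(\gamma)$ is nonnegative. By (4.4), this forces $k\ge m$.

While $F(\gamma)\in J_k$, Jensen's inequality and (4.5) give

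$$\mathbb E_{u_m}\exp\Big(p_m\big[\chi_kg_B^k-(1-\chi_k)\big]\Big)\le\big(\mathbb E_{u_m}e^{p_mg_B^k}\big)^{\chi_k}\le1.$$

Using (2.3), (4.9), (4.2) and $\mathcal H\ge0$, we obtain at these times

$$\mathcal H(\mu_t)\ge\frac{p_m}{(1+\varepsilon)\kappa_k}\Big(\frac d{dt}F(\gamma)\Big)_+.$$

The trajectory crosses all of $J_k$, which has length $a\kappa_kc_k$, and $c_k\ge c_m$. Integration gives

$$V_m\big(\Omega\cap\{F<5\ell\}\big)\ge\frac{1-\varepsilon}{1+\varepsilon}\,c_m\tau_m. \tag{4.10}$$

Since $\overline\Omega\subset D$, the bounds (4.8) and (4.10) apply to $V_m(D)$ and to $V_m(D^{\pm\delta})$ for small $\delta$. For small $\varepsilon$, Proposition 1 now gives both estimates of the theorem.

**Step 6: nondegenerate noise.** Suppose $M>2d$. Add $\zeta(x)\,v_i\cdot x$ to $f_i$, where $\sum_iv_i=0$ and $\zeta\in C_c^\infty(D^{2\delta_0})$ equals $1$ near $\overline D$. The loss is unchanged.

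Let $\mathcal M$ be the space of $d\times M$ matrices whose columns sum to zero. Let $v\in\mathcal M$ have columns $v_i$, and let $\Xi(x)\in\mathcal M$ have the unperturbed columns $\nabla f_i-\nabla F$. The new $\Sigma_0$ is singular at $x\in\overline D$ exactly when $\Xi(x)+v$ has rank less than $d$.

The matrices $Y\in\mathcal M$ of rank less than $d$ form a finite union of manifolds of codimension at least $M-d>d$. So the image of $(x,Y)\mapsto Y-\Xi(x)$ has measure zero in $\mathcal M$. Choose an arbitrarily small $v$ outside this image.

Apply Lemma 1(ii) to the unperturbed data, with $K=\overline{D^{\delta_0}}$ and $A$ larger than all the bounds in (4.8). For small $v$, any control cheaper than the bound in (4.10) keeps the perturbed trajectory in $\Omega$. The control of Step 4 still takes it out of $D^{\delta_0/2}$. The bounds on $V_m(D)$ and $V_m(D^{\pm\delta})$ therefore persist. □

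## 5 Effects of batch size on the stability of minimizers

Theorems 2 and 4 together give the characterization announced in the introduction.

**Corollary 1.** *Fix $F$ and $D$ as in Theorem 4. As the data set ranges over all those of size $M$ with loss $F$, the vectors $(V_1(D),\dots,V_{M-1}(D))$ have as their closure in $[0,\infty]^{M-1}$ exactly the set defined by (1.1).*

In (2.2), changing the batch size multiplies the escape exponents of all minimizers by the same number, so their ranking never changes. For SGD the rankings at different batch sizes can be unrelated.

**Corollary 2.** *Let $F$ be as in Theorem 4, with wells $D_1,\dots,D_r$ around distinct nondegenerate local minimizers. For each $m$, prescribe a permutation $\pi_m$ of $\{1,\dots,r\}$. There is a smooth data set with loss $F$ such that, for all $m$ and all small $\eta$,*

$$\pi_m(i)<\pi_m(j)\quad\Longrightarrow\quad\mathbb E\mathcal N_m^\eta(D_i)<\mathbb E\mathcal N_m^\eta(D_j).$$

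*Each escape time is measured from the corresponding minimizer.*

*Proof.* Apply Theorem 4 in $D_j$ with $\sigma=\tau_1/3$ and $c_m=rm+\pi_m(j)$, which increases with $m$. The resulting perturbations of $F$ are supported in disjoint basins, so they can be added. □

**Remarks**

(i) For even $M$, raise the batch size from $M/2$ to $M-1$. The diffusion multiplies the escape exponent by $M-1$. For SGD the factor is always at least $\log_2M$. It can be arbitrarily close to $\log_2M$, and it can be arbitrarily large.

(ii) Suppose $0<V_m<\infty$. To keep $V_m/\eta$ unchanged when passing from $m$ to $m'>m$, the step size must grow by a factor of at least $\tau_{m'}/\tau_m$. This is strictly more than the factor $m'/m$ of the linear scaling rule [13], although the two are close when $m'\ll M$. The rule suggested by (2.2), which keeps $\eta(1/m-1/M)$ fixed, can err in either direction.

(iii) Corollary 2 holds whatever the depths and Hessians of the minimizers are. A theorem that small batches leave sharp minimizers more easily than flat ones must therefore, in the limit $\eta\to0$, assume a relation between the individual losses and the curvature of $F$. Smoothness and nondegenerate noise do not suffice.

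(iv) Theorems 2 and 3 hold in every dimension. Theorem 4 needs room for $M-1$ channels, and we have not determined the possible exponents when $d=1$.

## A Detailed proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Let $e_t=\|\mu_t-u_m\|_1$. Pinsker's inequality gives $\int e_t^2\,dt\le2A$. Since $|b(x,\mu_t)+\nabla F(x)|\le Ge_t$,

$$\frac d{dt}F(\gamma)\le-\frac12|\nabla F(\gamma)|^2+\frac12G^2e_t^2.$$

On $K$, the function $F$ is bounded and $|\nabla F(x)|\ge c|x|$ for some $c>0$. Integration proves (i).

For (ii), choose $r_0,\lambda>0$ such that $\nabla_xb(x,\mu)\preceq-\lambda I$ whenever $|x|\le2r_0$ and $\|\mu-u_m\|_1\le r_0$. Call a time bad if $|\gamma(t)|>r_0$ or $e_t>r_0$. By the integral bounds above, the bad times have total length at most some $T_1$ independent of $T$.

Let $w=|y-\gamma|$. As long as $w\le r_0$, we have almost everywhere $\dot w\le Lw+\varepsilon$ at bad times, and $\dot w\le-\lambda w+\varepsilon$ at the other times. Hence

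$$w\le e^{(L+\lambda)T_1}(1+1/\lambda)\,\varepsilon.$$

For small $\varepsilon_0$ this is less than $r_0$, so the estimate holds on all of $[0,T]$. □

*Proof of Proposition 1.* Fix $T$ and $h>0$. Divide $\lfloor T/\eta\rfloor$ consecutive steps into blocks of at most $h/\eta$ steps, with the number of blocks bounded as $\eta\to0$. The *empirical control* $\hat\mu$ is the control that equals, on each block, the empirical law of the batches in that block. We use two facts.

(a) The iterates stay within $C_Th$ of the trajectory of $\hat\mu$ with the same starting point. Indeed, over a block of duration $h'\le h$, each of the two moves from its current position $x$ by $h'b(x,\hat\mu)+O(LGh'^2)$. Gronwall's inequality controls the difference at the ends of the blocks, and neither moves more than $Gh$ within a block.

(b) There are polynomially many possible empirical controls in $1/\eta$. Each has probability $\exp(-(\operatorname{cost}+o(1))/\eta)$, uniformly. This is the method of types [8, Section 11.1]: a sample of size $n$ from an alphabet of size $q=\binom Mm$ has at most $(n+1)^q$ possible empirical laws, and each such law $\nu$ has probability between $(n+1)^{-q}e^{-n\mathcal H(\nu)}$ and $e^{-n\mathcal H(\nu)}$.

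*Upper bound.* Take a control of cost $A$ whose trajectory from $0$ ends outside $D^\delta$. Precede it by a long interval of the control $u_m$, which costs nothing. The gradient flow attracts $\overline D$ uniformly to $0$. So we obtain a control $\mu$ on some $[0,T]$, of cost $A$, whose trajectory from every point of $\overline D$ ends outside $D^{\delta/2}$.

Take $h$ with $C_Th<\delta/4$, and blocks that refine the intervals of constancy of $\mu$ up to rounding. Choose possible empirical controls that converge to $\mu$ as $\eta\to0$. Their costs converge to $A$, and their trajectories converge uniformly in the starting point.

By (a) and (b), SGD started anywhere in $D$ exits within $T/\eta$ steps with probability at least $e^{-(A+o(1))/\eta}$. The Markov property gives

$$\mathbb E\mathcal N_m^\eta(D)\le(T/\eta)\,e^{(A+o(1))/\eta}.$$

*Lower bound.* Let $0<A<V_m(D^{-\delta})$. Take $C,\varepsilon_0$ from Lemma 1 with $K=\overline D$. Choose $\varepsilon\le\varepsilon_0$, then $T$, then $h$, so that

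$$C\varepsilon<\delta/2,\qquad (T-2)\varepsilon^2/4>C,\qquad C_Th<\min(\delta/2,\varepsilon/4).$$

Call an index $j$ cheap if the empirical control of the next $\lfloor T/\eta\rfloor$ steps costs at most $A$. By (b), a given index fails to be cheap with probability at most $e^{-(A-o(1))/\eta}$.

Suppose that $j$ is cheap and $|x^{(j)}|\le\varepsilon$. The trajectory of its empirical control from $0$ stays in $D^{-\delta}$, by the choice of $A$. By Lemma 1(ii), the trajectory $\hat\gamma$ from $x^{(j)}$ stays in $D^{-\delta/2}$. By (a), the iterates stay in $D$ during these steps.

Lemma 1(i) also gives a time $t\in[1,T-1]$ with $|\hat\gamma(t)|\le\varepsilon/2$. For small $\eta$, the iterate with index $j+\lfloor t/\eta\rfloor$ therefore has norm at most $\varepsilon$, and the argument can be repeated from there.

Since $x^{(0)}=0$, an exit by step $k$ requires one of the indices $0,\dots,k-1$ not to be cheap. Thus

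$$\mathbb P\big(\mathcal N_m^\eta(D)\le k\big)\le k\,e^{-(A-o(1))/\eta}\quad\text{for all }k.$$

It follows that $\liminf_{\eta\to0}\eta\log\mathbb E\mathcal N_m^\eta(D)\ge A$. □
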